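# Holonomy of least favorable directions and bias in the semiparametric Bernstein–von Mises theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study white noise models whose signal is linear in an unknown function $f$ and differentiable in a parameter $\theta\in\mathbb R^d$. Following the least favorable directions around a loop in $\theta$ moves the signal by an isometry. We show that the group of these isometries governs the bias of the posterior.

A nondegenerate prior with bounded second moments and an exactly unbiased marginal score exists if and only if this group is relatively compact, as it always is for $d=1$. Such priors satisfy the Bernstein–von Mises theorem under conditions of identifiability, integrability and consistency, with no contraction rate. When the orbits of the group grow fast enough, the theorem fails at generic parameters for every prior under which $f$ is Gaussian given $\theta$, whatever its dependence on $\theta$ and on the noise level.

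Sharp thresholds follow. In a class of regression models with $m$ covariates and curvature of full rank, conditionally Gaussian priors can satisfy the theorem at all regular points of the Sobolev space $H^\beta$ if and only if $\beta>(m-2)/4$. Efficient estimation in these models needs no smoothness.

*Key words and phrases:* Bernstein–von Mises theorem, semiparametric models, Gaussian process priors, least favorable direction, holonomy.

*AMS Classification:* 62G20, 62F15.

## 1 Introduction

The semiparametric Bernstein–von Mises (BvM) theorem states that the marginal posterior of a finite-dimensional parameter is asymptotically normal, with efficient centering and variance. General versions are given in [3, 4, 6, 18]. When the nuisance parameter causes a loss of information, the usual requirement is that the prior be nearly insensitive to a shift in the least favorable direction. For Gaussian priors this is condition (E) of Castillo [4]. Magra and van der Vaart [15] use such a requirement in the linear models considered here.

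Castillo [5] showed that it cannot simply be dropped. He considered the alignment model
$$dY(t)=f(t)\,dt+n^{-1/2}dW_1(t),\qquad dZ(t)=U_\theta f(t)\,dt+n^{-1/2}dW_2(t), \tag{1}$$
on $\mathbb T=\mathbb R/\mathbb Z$, with $U_\theta f=f(\cdot-\theta)$, and two almost identical Gaussian priors of regularity $\alpha$. At a curve of regularity $\beta$, one of them is biased once $\alpha\ge2\beta-1/2$. The other, a stationary prior $\Pi^\alpha$ with variance $(2k)^{-1-2\alpha}$ on both coefficients of the $k$th harmonic, shows no bias.

This raises a question about models. Which models possess a prior that, like $\Pi^\alpha$, is immune to oversmoothing, and in which is bias unavoidable? We answer it for models that are linear in the nuisance parameter. The answer depends on what happens to $f$ when one follows the least favorable directions around a closed loop in $\theta$.

To illustrate, replace the shifts in (1) by Möbius time warps. The group $PSL_2(\mathbb R)$ acts on the circle, and on $L^2(\mathbb T)$ by the isometries $U_af=(f\circ a^{-1})\sqrt{(a^{-1})'}$. Take $U_\theta=U_{a(\theta)}$, where $a(\cdot)$ is a smooth chart of the group defined near the closure of a ball $\Theta\subset\mathbb R^3$. A point $(\theta,f)$ is called regular if $\theta$ is identified there and the efficient information is invertible.

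**Proposition 1.**

*(i) For shifts, $\Pi^\alpha$ satisfies the BvM theorem for every $\alpha>1$ and every mean-zero $f\in H^1$ of smallest period 1.*

*(ii) For Möbius warps, let $\beta\ge1$ and $\alpha>1$. Consider all sequences of priors under which $f$ given $\theta$ is Gaussian, with $j$th covariance eigenvalue $O(j^{-1-2\alpha})$ uniformly in $\theta$ and $n$. If $\alpha>2\beta-1/2$, each of them violates the BvM theorem outside a meagre subset of $\Theta\times H^\beta$. If $\alpha\le2\beta-1/2$, one of them satisfies it at every regular point of $\Theta\times H^\beta$.*

Thus the threshold found in [5] for one particular prior becomes a barrier for all Gaussian priors.

Several authors have removed bias by making the prior depend on $\theta$ or by reparametrizing [20, 21]. Serra [19] uses stationarity for this purpose in frequency estimation, and there are finite-dimensional precedents in [2, 7]. Our positive results give a general form of this idea, without rates. Our negative results show where it must stop. To our knowledge, no earlier result excludes all conditionally Gaussian priors for a fixed, efficiently estimable parameter; see [6, 17] for other failures of Bayesian efficiency.

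Some of the tools are classical. The transport below is Kato's [12], and Hilbert bundles were used for nuisance parameters in [1]. Cox and Reid [9] note that a vector parameter cannot in general be made orthogonal to the nuisance. Category arguments for posteriors go back to Freedman [10]. Our counting argument resembles Connes' growth obstruction for Fredholm modules [8].

Section 2 states the results. Section 3 proves the general theorems, and the appendix, Section 4, treats the examples.

## 2 Posterior bias in linear semiparametric models

Let $H,G$ be real separable Hilbert spaces, and let $\Theta\subset\mathbb R^d$ be open, bounded and convex. We observe
$$X=K_\theta f+n^{-1/2}\xi,\qquad f\in H,$$
where $\xi$ is white noise on $G$. For $\theta\in\bar\Theta$, the operator $K_\theta:H\to G$ is bounded and injective, with closed range $V_\theta$. Put $K_\theta^+=(K_\theta^*K_\theta)^{-1}K_\theta^*$. Then $P_\theta=K_\theta K_\theta^+$ is the orthogonal projection onto $V_\theta$.

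### 2.1 Semiparametric structure

Let $H_1\subset H$ and $G_1\subset G$ be dense, continuously embedded Hilbert spaces, with norms $\|\cdot\|_1$. They contain the elements on which the model is differentiable. Define
$$\Gamma_i(\theta)=K_\theta^+\partial_iK_\theta,\qquad S_i(\theta)=(1-P_\theta)\partial_iK_\theta .$$
The least favorable direction for $\theta_i$ at $f$ is $\Gamma_if$. We assume the following throughout.

**Condition (M).**

1. $K_\theta$ and $K_\theta^+$ are bounded and strongly continuous in $\theta\in\bar\Theta$, both between $H$ and $G$ and between $H_1$ and $G_1$.
2. For $f\in H_1$ and $y\in G_1$, the maps $\theta\mapsto K_\theta f$ and $\theta\mapsto P_\theta y$ are $C^1$ from $\bar\Theta$ to $G$.
3. For each piecewise $C^1$ path $c:[0,1]\to\Theta$ and each $f\in H_1$, the equation
$$\dot f_s=-\sum_i\dot c_i(s)\,\Gamma_i(c(s))f_s \tag{2}$$
has a solution starting at $f$ that is continuous in $H_1$ and piecewise $C^1$ in $H$. It satisfies $\sup_s\|f_s\|_1\le C_c\|f\|_1$, and $\sup_s\|f_s-f\|_1\to0$ as the length $|c|$ tends to 0.

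The model is *bounded* if $H_1=H$, $G_1=G$ and $\theta\mapsto K_\theta$ is $C^1$ in operator norm. Condition (M) is then automatic. It also holds for (1), with $H_1=H^1$; see Section 4.

Differentiating $P_\theta K_\theta=K_\theta$ and $P_\theta^2=P_\theta$ gives, for $f\in H_1$ and $y\in G_1\cap V_\theta^\perp$,
$$(\partial_iP_\theta)K_\theta f=S_if,\qquad (\partial_iP_\theta)y\in V_\theta,\qquad \langle(\partial_iP_\theta)y,K_\theta f\rangle=\langle y,S_if\rangle. \tag{3}$$

*Efficient information.* The efficient score and information at $(\theta,f)\in\Theta\times H_1$ are
$$\Delta_i=\langle S_if,\xi\rangle,\qquad \tilde I_{ij}=\langle S_if,S_jf\rangle .$$
We say that *BvM holds at* $(\theta,f)$ if $\tilde I$ is invertible and
$$T_n(\theta,f):=\mathbf E_{\theta,f}\big\|\Pi(\sqrt n(\vartheta-\theta)\in\cdot\mid X)-\mathcal N(\tilde I^{-1}\Delta,\tilde I^{-1})\big\|_{TV}\to0,$$
where $\vartheta$ denotes the parameter drawn from the posterior.

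The point is *regular* if $\tilde I$ is invertible and $K_\theta f\notin V_\vartheta$ for all $\vartheta\in\bar\Theta\setminus\{\theta\}$. Equivalently, $\|(1-P_\vartheta)K_\theta f\|\gtrsim|\vartheta-\theta|$ on $\bar\Theta$. By (M) and compactness of $\bar\Theta$, the regular points form an open subset of $\Theta\times H_1$.

*Holonomy.* Along (2), the signal $\mu_s=K_{c(s)}f_s$ satisfies
$$\dot\mu_s=\sum_i\dot c_i(s)\,S_i(c(s))f_s\ \perp\ V_{c(s)}. \tag{4}$$
Its norm is therefore constant, and the flow extends to an isometry $\tau_c$ of $V_{c(0)}$ onto $V_{c(1)}$. The maps $\tau_c$ for loops at a given point form the *holonomy group*.

We say that the holonomy is *compact* if $V_\theta$ is an orthogonal sum of finite-dimensional invariant subspaces. This is equivalent to relative compactness in the strong operator topology, and does not depend on $\theta$. For $d=1$ the group is trivial.

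### 2.2 Prior

A prior consists of a law $\lambda$ for $\theta$ and conditional laws $\pi_\theta$ for $f$. We identify $\pi_\theta$ with the law of the signal on $V_\theta$. It is *nondegenerate* if no proper closed subspace of $V_\theta$ has full mass. The posterior of $\theta$ is proportional to $e^{\ell(\theta)}\lambda(d\theta)$, where
$$\ell(\theta)=\log\int\exp\big(n\langle\mu,X\rangle-n\|\mu\|^2/2\big)\,\pi_\theta(d\mu).$$

The prior is *parallel* if $\tau_c$ maps $\pi_{c(0)}$ to $\pi_{c(1)}$ for every path $c$. It is *unbiased at level $n$* if, for all $(\theta,f)\in\Theta\times H_1$,
$$\mathbf E_{\theta,f}[\ell(\vartheta)-\ell(\theta)]=o(|\vartheta-\theta|)\qquad\text{as }\vartheta\to\theta .$$

**Theorem 1.** *Consider priors, Gaussian or not, with $\sup_\theta\int\|\mu\|^2d\pi_\theta<\infty$. For any fixed $n$, such a prior is unbiased at level $n$ if and only if it is parallel. A nondegenerate parallel prior of this kind exists if and only if the holonomy is compact. It can then be chosen centered Gaussian.*

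For shifts, $\Gamma f=-f'/2$, and the transport from $\theta$ to $\vartheta$ is $f\mapsto f(\cdot+(\vartheta-\theta)/2)$. A product prior is therefore unbiased exactly when it is stationary. This is the property that separates the two priors of [5]. For $d=1$, any law on one space $V_\theta$ extends to a parallel prior by transport.

A sequence of priors is *conditionally Gaussian* if $\pi_\theta=\mathcal N(m_{n,\theta},C_{n,\theta})$ on $V_\theta$. The mean and the trace-class covariance need only be measurable in $\theta$, and $\lambda=\lambda_n$ is arbitrary. With $W_\theta=nC_{n,\theta}(1+nC_{n,\theta})^{-1}$, Gaussian integration gives
$$\ell(\theta)=a_\theta+n\langle b_\theta,X\rangle+\frac n2\langle X,W_\theta X\rangle \tag{5}$$
for nonrandom $a_\theta,b_\theta$. The *effective dimension* of the prior is $D_n=\sup_\theta\operatorname{tr}W_\theta^2$.

For functions of $m$ variables, we say that the prior has *regularity at least $\alpha$* if $D_n=O(n^{m/(2\alpha+m)})$. This holds when the covariance eigenvalues are uniformly $O(j^{-1-2\alpha/m})$.

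### 2.3 Bernstein–von Mises theorem, sufficient conditions

Fix the truth $(\theta_0,f_0)$ and put $\mu_0=K_{\theta_0}f_0$. Let $\hat f_\theta$ be the posterior mean of $f$ given $\theta$. Its natural target is $f_\theta^*=K_\theta^+\mu_0$. Write $\delta_n(\theta)=\|\hat f_\theta-f_\theta^*\|_1$.

**Consistency (C).** For some $p>d$ and every fixed $\varepsilon>0$,
$$\sup_\theta\mathbf E\,(\delta_n(\theta)-\varepsilon)_+^p=o(1/\log n).$$

This allows $\delta_n$ to tend to zero arbitrarily slowly.

**Theorem 2.** *Let the prior be parallel, with $\int\|f\|_1d\pi_\theta<\infty$, and let $\lambda$ have a continuous positive density on $\bar\Theta$. Then BvM holds at every regular point where (C) holds. In a bounded model, (C) holds everywhere for each nondegenerate centered Gaussian parallel prior.*

### 2.4 Main result

Let $\mathcal F$ be a separable Banach space continuously embedded in $H_1$. It is the class of true functions. We measure how many directions the holonomy can reach at a given cost.

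For $g\in H_1$, put
$$[g]=\max_i\sup_{\vartheta\ne\theta}\frac{\|P_\vartheta S_i(\theta)g\|}{|\vartheta-\theta|}\in[0,\infty].$$
In a bounded model $[g]\lesssim\|g\|$. Fix a ball $U\subset\Theta$, a point $\theta_0\in U$, and $g\in\mathcal F$ with $\|K_{\theta_0}g\|=1$. For a loop $c$ in $U$ based at $\theta_0$, let $g_s$ solve (2) starting at $g$, and set
$$\operatorname{cost}(c)=(1+|c|)\sup_s\big(\|g_s\|_{\mathcal F}^2+[g_s]\big).$$
The *growth function* is
$$N(R)=\sup\Big\{\frac{L}{\|\sum_{l\le L}u_l\otimes u_l\|}\ :\ L\ge1,\ u_l=\tau_{c_l}K_{\theta_0}g,\ \operatorname{cost}(c_l)\le R\Big\},$$
where the norm is the operator norm. The ratio equals $L$ when the $u_l$ are orthonormal.

We also need every signal to carry some information on $\theta$.

**Condition (I).** For each $\theta$, the vectors $(\partial_iP_\theta)y$, with $i\le d$ and $y\in G_1\cap V_\theta^\perp$, span a dense subspace of $V_\theta$.

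**Condition (I′).** The model is bounded and $\sum_i\|S_i(\theta)f\|^2\gtrsim\|f\|^2$ uniformly in $\theta$ and $f$.

By (3), (I′) implies (I).

**Theorem 3.** *Assume (I). Suppose that a sequence of conditionally Gaussian priors satisfies BvM on a nonmeagre subset of $\Theta\times\mathcal F$. Then there are a ball $U$ with rational center and radius, a point $\theta_0\in U$ and $\kappa>0$ such that, for every $g$ as above,*
$$N(\kappa\sqrt n)\le8D_n\qquad\text{for all large }n.$$
*Under (I′) one also has $N(\kappa\sqrt n)=o(n)$.*

The last conclusion does not involve the prior. Under (I′), holonomy of at least quadratic growth over every ball therefore excludes all conditionally Gaussian priors. The first conclusion yields a characterization of the models that are immune to oversmoothing.

**Theorem 4.** *Consider a bounded model with $\theta\mapsto K_\theta$ real-analytic, satisfying (I) and having a regular point. The following are equivalent.*

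*(a) The holonomy is compact.*

*(b) For every sequence $d_n\to\infty$, some sequence of conditionally Gaussian priors with $D_n=O(d_n)$ satisfies BvM at every regular point.*

The bounds of Theorem 3 are attained. Consider the regression model
$$dX(t)=k(\theta,t)f(t)\,dt+n^{-1/2}dW(t),\qquad t\in\mathbb T^m, \tag{6}$$
where $f$ takes values in $\mathbb R^2$. The matrix $k$ has two linearly independent columns and is real-analytic near $\bar\Theta\times\mathbb T^m$. If $e_1,e_2$ are the orthonormalized columns, the *curvature* is
$$\Omega_{ij}(\theta,t)=\partial_ie_2\cdot\partial_je_1-\partial_je_2\cdot\partial_ie_1,$$
with derivatives taken in $\theta$.

**Theorem 5.** *Suppose that (6) satisfies (I′) and has a regular point. Let $\alpha>0$ and $\beta\ge0$. There is a randomized estimator that is efficient at every regular point of $\Theta\times L^2$. For conditionally Gaussian priors, the following holds.*

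*(i) Suppose $\Omega$ does not depend on $t$, as when $d=1$. Then some prior of regularity at least $\alpha$ satisfies BvM at every regular point of $\Theta\times L^2$.*

*(ii) Suppose that for some $t_0$ the gradients $\nabla_t\Omega_{ij}(\theta,t_0)$, over all $i,j,\theta$, span $\mathbb R^m$. Then a sequence of priors satisfying BvM at every regular point of $\Theta\times H^\beta$ exists if and only if*
$$\beta>(m-2)/4 .$$
*Such a sequence of regularity at least $\alpha$ exists if and only if*
$$\alpha\le2\beta+1-m/2 .$$
*In the negative cases, BvM holds at most on a meagre subset of $\Theta\times H^\beta$.*

*Example.* Let $kf=(f_1,f_2,u_1f_1+u_2f_2)$, with
$$u_1=\sum_{j\le m}\theta_ja_j(t),\qquad u_2=\theta_{m+1},\qquad a_j(t)=2+\sin2\pi t_j,$$
and suppose $0\in\Theta$. This is the reduced form of an instrumental variables regression with two regressors and a nonparametric first stage. The effect of the first regressor varies with the covariates.

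Pointwise, $\sum_i|S_if|^2=(f_1^2\sum_ja_j^2+f_2^2)/(1+|u|^2)$, so (I′) holds. A point is regular when $a_1f_1,\dots,a_mf_1,f_2$ are linearly independent. The curvature is the area form of the sphere, pulled back by the unit normal to the range of $k$. Hence
$$\Omega_{j,m+1}=\pm a_j(t)(1+|u|^2)^{-3/2}.$$
Taking $\theta=0$ and $t_0=0$ shows that case (ii) applies.

### 2.5 Discussion

*The mechanism.* Suppose, for illustration, that the prior is centered and smooth in $\theta$. By (4) and (5), the part of the expected score that depends on the true signal $\mu$ is $n/2$ times the derivative of $\langle\mu,W_\theta\mu\rangle$ along the transport. For BvM, this derivative should be $O(n^{-1/2})$.

Now $\langle\mu,W_\theta\mu\rangle$ measures how much of $\mu$ the posterior retains. A prior that retains one signal must therefore retain every signal reachable from it at a cost of order $\sqrt n$. If there are too many of these, it retains too much noise. The proof of Theorem 3 makes this argument without any smoothness of the prior.

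*Scope.* Theorem 1 concerns general priors and exact unbiasedness. The asymptotic impossibility results concern conditionally Gaussian priors and convergence in total variation. They do not cover mixtures of Gaussian priors. We do not treat models that are nonlinear in $f$, and we do not determine the threshold in (6) when the curvature has intermediate rank.

## 3 Proofs of Theorems 1–4

### Proof of Theorem 1

For $\mu\in G$, let $\Phi_\theta(\mu)$ be the expectation of $\ell(\theta)$ when $X=\mu+n^{-1/2}\xi$. It is convex in $\mu$ and depends only on $P_\theta\mu$. Jensen's inequality and the nonnegativity of the Kullback–Leibler divergence give
$$\int\big(n\langle\nu,\mu\rangle-n\|\nu\|^2/2\big)\pi_\theta(d\nu)\le\Phi_\theta(\mu)\le n\|\mu\|^2/2 .$$
Hence $\Phi_\theta$ is Lipschitz on bounded sets, uniformly in $\theta$.

Let $\mu\in K_\theta H_1$ and let $c$ go from $\theta$ to $\vartheta$. By (4), (M) and $P_\theta S_i(\theta)=0$, we have $\|P_\vartheta(\tau_c\mu-\mu)\|=o(|c|)$. Thus
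$$\Phi_\vartheta(\tau_c\mu)=\Phi_\vartheta(\mu)+o(|c|). \tag{7}$$
For a parallel prior the left side equals $\Phi_\theta(\mu)$. Taking $c$ to be a segment proves unbiasedness.

Conversely, for an unbiased prior, (7) shows that $s\mapsto\Phi_{c(s)}(\mu_s)$ has derivative zero along every transported path. By density, $\Phi_{c(1)}\circ\tau_c=\Phi_{c(0)}$ on $V_{c(0)}$. It remains to show that $\Phi_\theta$ determines $\pi_\theta$.

Under pure noise $\mathbf Ee^{\ell(\theta)}=1$, and Jensen's inequality bounds $\ell(\theta)$ below by a Gaussian variable. So $\ell(\theta)$ is square integrable. The numbers $\Phi_\theta(\mu)$ are its inner products with the variables $\exp(\sqrt n\langle\mu,\xi\rangle-n\|\mu\|^2/2)$, which are total in $L^2$. They therefore determine $\ell(\theta)$, and hence the law of $X$ given $\theta$. Dividing characteristic functions recovers $\pi_\theta$.

For a nondegenerate parallel prior, the operator $\int\mu\otimes\mu\,d\pi_\theta$ is compact, is injective on $V_\theta$ and commutes with the holonomy. Its eigenspaces show that the holonomy is compact.

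Conversely, let $Q_j$ be the projections onto the finite-dimensional invariant summands. Choose $\sigma_j>0$ with $\sum_j\sigma_j^2\operatorname{tr}Q_j<\infty$. The law $\mathcal N(0,\sum_j\sigma_j^2Q_j)$ is invariant under the holonomy. Its transport does not depend on the path, and defines a parallel prior. □

### Proof of Theorem 2

**Lemma 1.** *Let $(\theta_0,f_0)$ be regular, let $\lambda$ be as in Theorem 2, and assume (C). Suppose that almost surely $\ell$ has weak derivatives*
$$\partial_i\ell(\theta)=n\langle S_i(\theta)\hat f_\theta,X\rangle+\sqrt n\,A_i(\theta),\qquad\text{with }\ \sup_\theta\mathbf E|A_i(\theta)|^p\to0 .$$
*Then BvM holds at $(\theta_0,f_0)$.*

The pairing is well defined because $\hat f_\theta$ depends only on $P_\theta X$, while $S_i\hat f_\theta\perp V_\theta$.

*Proof.* Put $\rho(\theta)=\|(1-P_\theta)\mu_0\|^2$. By (3), $\partial_i\rho=-2\langle S_if_\theta^*,\mu_0\rangle$. With $\theta=\theta_0+h/\sqrt n$, define
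$$r(h)=\ell(\theta)+n\rho(\theta)/2-h^T\Delta .$$
Then
$$\partial_ir(h)=\sqrt n\,\langle S_i(\hat f_\theta-f_\theta^*),(1-P_\theta)\mu_0\rangle+Z_i,$$
where
$$Z_i=A_i+\langle S_i(\hat f_\theta-f_\theta^*),\xi\rangle+\langle S_i(\theta)f_\theta^*-S_i(\theta_0)f_0,\xi\rangle .$$
The first term of $\partial_ir$ is $O(|h|\delta_n(\theta))$. Given $P_\theta X$, the middle term of $Z_i$ is centered Gaussian with standard deviation $O(\delta_n(\theta))$. Hence $\mathbf E|Z|^p$ is bounded uniformly in $\theta$, and tends to 0 uniformly for bounded $h$.

Let $B_R=\{h:|h|<R,\ \theta\in\Theta\}$, where $R=1,2,4,\dots$ takes the $O(\log n)$ values needed to cover $\Theta$. Let $M_R$ denote the $L^p$ norm for normalized Lebesgue measure on $B_R$. These sets are convex and contain balls of radius comparable to $R$. Morrey's inequality therefore gives, for the continuous version of $r$,
$$\sup_{B_R}|r-r(0)|\lesssim R\,M_R(\nabla r).$$
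Consequently, for every $\varepsilon>0$,
$$\sup_h\frac{|r(h)-r(0)|}{1+|h|^2}\lesssim\varepsilon+\max_RM_R\big((\delta_n-\varepsilon)_+\big)+\sum_R\frac{M_R(Z)}R .$$
The maximum tends to 0 in $L^p$ by (C). The expectation of the sum tends to 0 by dominated convergence. So the left side is $o_P(1)$.

Finally, $n\rho(\theta)\to h^T\tilde Ih$ for each $h$, and regularity gives $n\rho(\theta)\gtrsim|h|^2$. Since $\Delta$ is tight, the suitably scaled posterior density of $h$ approaches $\exp(h^T\Delta-h^T\tilde Ih/2)$ in $L^1$, in probability. Normalizing proves the lemma. □

*Proof of the theorem.* Along a segment, write $e^{\ell}$ as an integral with respect to the prior at the starting point, with integrand $e^{L_s}$, where
$$L_s=n\langle\mu_s,X\rangle-n\|\mu_s\|^2/2 .$$
By (4), $\dot L_s=n\langle\dot\mu_s,X\rangle$. Under pure noise, $\mathbf E|\dot L_s|e^{L_s}\le\sqrt n\|\dot\mu_s\|$, which is integrable in $s$ and under the prior. Fubini's theorem then allows differentiation under the integral, and gives $\partial_i\ell=n\langle S_i\hat f_\theta,X\rangle$. Lemma 1 applies with $A=0$.

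Now take a bounded model and a nondegenerate centered Gaussian parallel prior. Then
$$K_\theta(\hat f_\theta-f_\theta^*)=(W_\theta-P_\theta)\mu_0+n^{-1/2}W_\theta\xi .$$
Transport to $\theta_0$ along segments conjugates $W_\theta$ to $W_{\theta_0}$, and sends the vectors $P_\theta\mu_0$ into a compact set. Since $W_{\theta_0}\to P_{\theta_0}$ strongly, the first term tends to 0 uniformly in $\theta$.

The covariance is of trace class, so $\operatorname{tr}W_\theta^2\le\operatorname{tr}W_{\theta_0}=o(n)$. Gaussian concentration for the 1-Lipschitz function $\|W_\theta\xi\|$ now gives $\sup_\theta\mathbf E(\delta_n-\varepsilon)_+^p=O(n^{-p/2})$. □

### Proof of Theorem 3

We use two standard facts.

- A polynomial $Q$ of degree at most two in a Gaussian process satisfies $\|Q\|_4\le3\|Q\|_2$ [11, Chapter 5]. The Paley–Zygmund inequality then gives
$$\mathbf P(|Q|\ge\|Q\|_2/2)\ge1/144. \tag{8}$$
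- By the Kuratowski–Ulam theorem [13, Theorem 8.41], a comeagre subset of a product of two Polish spaces has a comeagre section.

Call the ball of radius $2/\sqrt n$ about $\theta$ the *window* of $\theta$. Let $h,h'$ be independent and uniform on $\{|h|\le2\}$. Write $\vartheta=\theta+h/\sqrt n$, $\vartheta'=\theta+h'/\sqrt n$ and $S_h=\sum_ih_iS_i(\theta)$. Convergence "in measure" refers to $(h,h')$. Set $\eta=2^{-d}/1000$.

**Step 1: from BvM to a quadratic polynomial.** Let $w$ be the density of the absolutely continuous part of $\lambda_n$. Under $(\theta,f)$, put
$$Q=\log\frac{w(\vartheta)}{w(\vartheta')}+\ell(\vartheta)-\ell(\vartheta')-\langle S_{h-h'}f,\xi\rangle+\tfrac12\|S_hf\|^2-\tfrac12\|S_{h'}f\|^2,$$
with $Q=\infty$ if $w(\vartheta)w(\vartheta')=0$. Let $q$ be the density of the absolutely continuous part of the rescaled posterior, and $\varphi$ the density of its normal target. Then
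$$Q=\log(q/\varphi)(h)-\log(q/\varphi)(h').$$

Suppose that $\tilde I$ and $\tilde I^{-1}$ stay bounded. With probability as close to 1 as desired, $\varphi$ is bounded below on $\{|h|\le2\}$. Also $\mathbf E\|q-\varphi\|_{L^1}\le2T_n$. Hence there is $\varepsilon>0$ such that $T_n(\theta,f)\le\varepsilon$ implies $\mathbf P(|Q|>\eta)\le\eta$, jointly in $(h,h',\xi)$.

For fixed $h,h'$, formula (5) shows that $Q$ is a polynomial of degree two in $\xi$. By (8),
$$\|Q\|_2\le2\eta\quad\text{outside a set of pairs }(h,h')\text{ of measure at most }144\eta. \tag{9}$$
The same argument shows that $\|Q\|_2\to0$ in measure wherever BvM holds.

Put $\mu=K_\theta f$ and $B=W_\vartheta-W_{\vartheta'}$. The orthogonal components of $Q$, of degrees 0, 1 and 2, are
$$
\begin{aligned}
Q_0&=(\text{affine in }f)+\tfrac n2\langle\mu,B\mu\rangle+\tfrac12\|S_hf\|^2-\tfrac12\|S_{h'}f\|^2,\\
Q_1&=\big\langle\sqrt n\,(b_\vartheta-b_{\vartheta'}+B\mu)-S_{h-h'}f,\ \xi\big\rangle,\\
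Q_2&=\tfrac12\big(\langle\xi,B\xi\rangle-\operatorname{tr}B\big).
\end{aligned}
$$
Moreover $\|Q_2\|_2^2=\|B\|_{HS}^2/2$.

**Step 2: uniformity on an open set.** The law of $X$ is continuous in total variation, and $\Delta_i=\sqrt n\langle S_if,X\rangle$ is continuous in probability. So each $T_n$ is continuous on the open subset of $\Theta\times\mathcal F$ where $\tilde I$ is invertible.

The set where BvM holds is therefore Borel. Being nonmeagre, it is comeagre in some nonempty open set, on which we may assume $\tilde I^{\pm1}$ bounded. It is covered by the closed sets $\{\sup_{n\ge n_0}T_n\le\varepsilon\}$, $n_0\ge1$. By Baire's theorem, one of these contains a box $U\times O$ inside that open set. Here $U$ is a rational ball with $\bar U\subset\Theta$, and $O$ is a ball of $\mathcal F$ with center $f_*$ and radius $2\varrho$.

By the Kuratowski–Ulam theorem, choose $\theta_0\in U$ such that BvM holds at $(\theta_0,f)$ for a comeagre set of $f\in O$. From now on $n$ is large.

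**Step 3: the retained signal is almost constant on each window.** Let $\theta\in U$, $\|g\|_{\mathcal F}=\varrho$ and $v=K_\theta g$. Apply (9) at $f_*$ and $f_*\pm g$, and take the second difference of $Q_0$. Outside a set of pairs of measure at most $432\eta$,
$$\big|n\langle v,Bv\rangle+\|S_hg\|^2-\|S_{h'}g\|^2\big|\le8\eta .$$
Use homogeneity in $g$, and fix a suitable $h'$ by Fubini's theorem. For each $\theta\in U$ and $g\in\mathcal F$, we obtain a number $\psi_n(\theta,g)$ such that
$$\big|\langle K_\theta g,W_\vartheta K_\theta g\rangle-\psi_n(\theta,g)\big|\le C\|g\|_{\mathcal F}^2/n \tag{10}$$
on the window of $\theta$, except on a fraction at most $432\eta$ of it. The constant does not depend on $\theta$, $g$ or $n$.

**Step 4: chaining windows along a loop.** Let $\|K_{\theta_0}g\|=1$, and let $c$ be a loop in $U$ at $\theta_0$ of finite cost. Put $v_s=K_{c(s)}g_s$. Cut $c$ into at most $\sqrt n(1+|c|)$ arcs of length at most $n^{-1/2}$.

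Consider one arc $[s,s']$. The windows of its endpoints share a fraction at least $2^{-d}>864\eta$ of their volume. So some $\vartheta$ satisfies (10) for both $(c(s),g_s)$ and $(c(s'),g_{s'})$. By (4) and the definition of $[\,\cdot\,]$,
$$\|P_\vartheta(v_{s'}-v_s)\|\le Cn^{-1}\sup_t[g_t].$$
Since $W_\vartheta=P_\vartheta W_\vartheta P_\vartheta$ is a contraction,
$$|\psi_n(c(s'),g_{s'})-\psi_n(c(s),g_s)|\le Cn^{-1}\sup_t\big(\|g_t\|_{\mathcal F}^2+[g_t]\big).$$
Sum over the arcs and apply (10) once more at the endpoint. For $u=\tau_cK_{\theta_0}g$ this gives
$$\langle u,W_\vartheta u\rangle\ge\psi_n(\theta_0,g)-C_0\operatorname{cost}(c)/\sqrt n \tag{11}$$
on at least three quarters of the window of $\theta_0$. Set $\kappa=1/(4C_0)$.

**Step 5: each fixed signal is retained.** We show that $\psi_n(\theta_0,g)\to1$. Take $\theta=\theta_0$ and $v=K_{\theta_0}g$.

A comeagre subset of a ball meets its small translates. So BvM holds at $(\theta_0,f)$ and at $(\theta_0,f+tg)$ for some $f$ and some $t\ne0$. Subtracting the two expressions for $Q_1$ gives
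$$\|\sqrt n\,Bv-S_{h-h'}g\|\to0\quad\text{in measure}.$$
Pair this vector with $(1-P_{\vartheta'})y$, where $y\in G_1\cap V_{\theta_0}^\perp$. Since $W_\vartheta v\in V_\vartheta$ and $W_{\vartheta'}v\in V_{\vartheta'}$,
$$\langle Bv,(1-P_{\vartheta'})y\rangle=\langle W_\vartheta v,(P_\vartheta-P_{\vartheta'})y\rangle .$$
Using (3), we obtain
$$\sum_i(h_i-h_i')\big\langle W_\vartheta v-v,(\partial_iP_{\theta_0})y\big\rangle\to0\quad\text{in measure}.$$
The inner products do not depend on $h'$, so each tends to 0 in measure. By (I) and $\|W_\vartheta v-v\|\le1$, it follows that $\langle v,W_\vartheta v\rangle\to1$ in measure. Together with (10), this proves the claim.

**Step 6: counting.** Let $u_1,\dots,u_L$ be as in the definition of $N(\kappa\sqrt n)$. By (11) and Step 5, each satisfies $\|W_\vartheta u_l\|\ge1/2$ on three quarters of the window.

The function $L^{-1}\sum_l\|W_\vartheta u_l\|^2$ thus takes values in $[0,1]$ and has mean at least $3/16$ over the window. It is at least $1/8$ on a fraction at least $1/16$ of the window. It is also at most $L^{-1}\|\sum_lu_l\otimes u_l\|\operatorname{tr}W_\vartheta^2$. On that part of the window,
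$$\frac L{\|\sum_lu_l\otimes u_l\|}\le8\operatorname{tr}W_\vartheta^2. \tag{12}$$
This proves the first assertion.

**Step 7: the bound on retained noise.** Assume (I′). By Step 1, $\|B\|_{HS}\to0$ in measure at $\theta_0$. Since $(1-P_{\vartheta'})B=(P_\vartheta-P_{\vartheta'})W_\vartheta$,
$$\sqrt n\,\|B\|_{HS}\ge\Big\|\sum_i(h_i-h_i')(\partial_iP_\vartheta)W_\vartheta\Big\|_{HS}-o(1)\|W_\vartheta\|_{HS}.$$
For fixed $h$, the square of the first term on the right is a nonnegative quadratic form in $h-h'$. By (3) and (I′), its trace is at least a constant times $\|W_\vartheta\|_{HS}^2$.

Hence, for every $h$, we have $\sqrt n\|B\|_{HS}\gtrsim\|W_\vartheta\|_{HS}$ for a fixed positive fraction of the $h'$. It follows that $n^{-1}\operatorname{tr}W_\vartheta^2\to0$ in measure. Then (12) gives $N(\kappa\sqrt n)=o(n)$. □

### Proof of Theorem 4

*(a) implies (b).* Use the Gaussian prior from the proof of Theorem 1, with $\lambda$ uniform. Choose increasing $n_j$ such that $d_n\ge\sum_{i\le j}\operatorname{tr}Q_i$ for $n\ge n_j$. Set $\sigma_j^2=2^{-j}/(n_j\operatorname{tr}Q_j)$. Then $D_n\le d_n+1$ for $n\ge n_1$, and Theorem 2 applies.

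*(b) implies (a).* Suppose the holonomy is not compact. We first show that it is not compact over any ball $U$.

Otherwise, the proof of Theorem 1 gives a parallel field of compact, nonnegative operators $C_\theta$ over $U$, each injective on $V_\theta$ and zero on $V_\theta^\perp$. Extend it to $\Theta$ by transport along rays from the center of $U$. The extension is analytic. By (4), being parallel is equivalent to $P_\theta(\partial_iC_\theta)P_\theta=0$. This identity extends from $U$ to $\Theta$ by analyticity, so the full holonomy would be compact.

Fix a rational ball $U$ and work at its center. Take a maximal orthogonal family of finite-dimensional subspaces invariant under loops in $U$. Its orthogonal complement $V'$ is nonzero and has no nonzero finite-dimensional invariant subspace.

Let $v\in V'$ be a unit vector, and consider the closed convex hull of the operators $\tau_cv\otimes\tau_cv$ in Hilbert–Schmidt norm. Its element of smallest norm is invariant. That element must be zero, since otherwise it would have a finite-dimensional invariant eigenspace in $V'$.

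With $\mathcal F=H$, cost is comparable to $1+|c|$. So the growth function $N_U$ of $v$ tends to infinity. Transporting $v$ to another base point in $U$ adds a bounded amount to the lengths of the loops.

There are countably many rational balls. We can therefore choose $d_n\to\infty$ with $d_n=o(N_U(n^{1/4}))$ for all of them. By Theorem 3, priors with $D_n=O(d_n)$ satisfy BvM only on a meagre set. The regular points form a nonempty open set, so (b) fails. □

## 4 Appendix, checking the examples

### 4.1 A product prior

On $\mathbb T^m$, let $\Lambda=(1-\nabla^2)^s$ with $s=\alpha+m/2$. Take $\lambda$ uniform and, independently, $f\sim\mathcal N(0,\Lambda^{-1})$. The covariance eigenvalues are of order $j^{-1-2\alpha/m}$.

**Lemma 2.** *Let $H$ be an $L^2$ space of scalar or vector functions on $\mathbb T^m$, and let $H_1=H^r$ with $r\in\{0,1\}$. Suppose that $K_\theta$ is a fixed multiple of an isometry, and that the $\Gamma_i(\theta)$ are differential operators of order $r$ with coefficients smooth in $(\theta,t)$. Let $\beta\ge r$, and suppose $\theta\mapsto f_\theta^*$ is continuous from $\bar\Theta$ to $H^\beta$.*

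*If $\alpha>r$, then (C) holds. If also $\alpha\le2\beta+1-r-m/2$ and $(\theta_0,f_0)$ is regular, then BvM holds there.*

*Proof.* Rescaling $n$, we may assume that $K_\theta$ is an isometry. Then $\Gamma_i$ is skew-symmetric. Put $W=(1+\Lambda/n)^{-1}$ and $Y=K_\theta^*X=f_\theta^*+n^{-1/2}\zeta$, where $\zeta$ is white noise on $H$. We have $\hat f_\theta=WY$.

Let $\omega_k^{2s}$ and $w_k$ be the eigenvalues of $\Lambda$ and $W$ in the real Fourier basis. Then
$$\sum_k\omega_k^{2r}w_k^2\lesssim n^{(m+2r)/(m+2\alpha)}, \tag{13}$$
and the exponent is less than 1. Also $\|(1-W)f_\theta^*\|_1\to0$ uniformly in $\theta$, by compactness. These two facts give (C).

Up to a constant, $\ell(\theta)=\frac n2\sum_kw_kY_k^2$. Since $\sum_kw_k\omega_k^r<\infty$, this series can be differentiated termwise. The decomposition $\partial_iK=S_i+K\Gamma_i$ gives the formula of Lemma 1, with
$$A_i=\sqrt n\,\langle\Gamma_iWf_\theta^*,f_\theta^*\rangle+\langle[\Gamma_i,W]f_\theta^*,\zeta\rangle+n^{-1/2}\langle\Gamma_iW\zeta,\zeta\rangle .$$
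The second term tends to 0 in every $L^p$, uniformly in $\theta$, because $W\to1$ strongly on both $H$ and $H_1$. The third is centered by skew-symmetry. Its variance tends to 0 by (13), and so do its higher moments by hypercontractivity.

For the first term, put $\phi=Wf_\theta^*$, so that $f_\theta^*=\phi+\Lambda\phi/n$. Skew-symmetry gives
$$n\langle\Gamma_i\phi,f_\theta^*\rangle=\langle\Gamma_i\phi,\Lambda\phi\rangle=\tfrac12\langle[\Lambda,\Gamma_i]\phi,\phi\rangle .$$
Since $\Lambda$ is scalar, the commutator has order $2s+r-1$. This is at most $s+2\beta$, by the assumption on $\alpha$. The first term is therefore bounded by a constant times
$$\sum_k\frac{x_k}{(1+x_k^2)^2}\,\omega_k^{2\beta}(f_\theta^*)_k^2,\qquad x_k=\omega_k^s/\sqrt n .$$
This tends to 0 uniformly on compact subsets of $H^\beta$. Lemma 1 applies. □

### 4.2 Proof of Theorem 5

Replace the columns of $k$ by $e_1,e_2$. This changes $f$ by a smooth invertible matrix, and preserves conditional Gaussianity and the topology of $\Theta\times H^\beta$.

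Identify $\mathbb R^2$ with $\mathbb C$. Then $\Gamma_j$ is multiplication by $\mathrm i\,(e_2\cdot\partial_je_1)$. The holonomy of a loop $c$ is multiplication by $e^{-\mathrm i\chi_c(t)}$. By Stokes' theorem, $\chi_c(t)$ is the integral of the two-form $\Omega(\cdot,t)$ over a surface bounded by $c$.

*Part (i).* Each $\chi_c$ is constant in $t$, so $\mathcal N(0,\Lambda^{-1})$ is invariant under the holonomy. Theorem 2 applies to its transport.

*Part (ii), existence.* Apply Lemma 2 with $r=0$. An admissible $\alpha>0$ exists exactly when $\beta>(m-2)/4$.

*Part (ii), impossibility.* Fix any ball $U$ and any $\theta_0\in U$. A vector orthogonal to $\nabla\chi_c(t_0)$ for all loops $c$ in $U$ is orthogonal to $\nabla_t\Omega_{ij}(\theta,t_0)$ for all $\theta\in U$. By analyticity this extends to all $\theta\in\Theta$, so the vector is zero. Hence there are $m$ loops in $U$ at $\theta_0$ whose phases $\chi=(\chi_1,\dots,\chi_m)$ form a chart near $t_0$.

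Take a smooth $g$ of norm 1, supported in a neighborhood of $t_0$ that $\chi$ maps diffeomorphically into a cube of side less than $2\pi$. By repeating the loops we reach
$$u_l=e^{-\mathrm i\,l\cdot\chi}g,\qquad l\in\{1,\dots,J\}^m .$$
These loops have length $O(J)$, and $\|g_s\|_{H^\beta}\lesssim J^\beta$ along them. Their cost is therefore $O(J^{1+2\beta})$.

Parseval's identity in the variable $\chi$ gives $\sum_l|\langle z,u_l\rangle|^2\le C\|z\|^2$, with $C$ independent of $J$. Thus
$$N(R)\gtrsim R^{m/(1+2\beta)} .$$
If BvM holds on a nonmeagre set, Theorem 3 gives both $n^{m/(2+4\beta)}=o(n)$ and $n^{m/(2+4\beta)}\lesssim D_n$. The first forces $\beta>(m-2)/4$. For regularity at least $\alpha$, the second forces $2\alpha+m\le2+4\beta$. Finally, the regular points form a nonempty open subset of $\Theta\times H^\beta$, since $H^\beta$ is dense in $L^2$.

*An efficient estimator.* We use sample splitting, as in [14]. With an independent white noise $\xi'$, put
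$$X'=X+n^{-1/4}\xi',\qquad X''=X-n^{-3/4}\xi' .$$
These are independent. The projection $\tilde\mu$ of $X'$ on the first $\lfloor n^{1/4}\rfloor$ vectors of a basis is consistent for $\mu_0$. At a regular point, a minimizer $\tilde\theta$ of $\|(1-P_\theta)\tilde\mu\|$ is consistent for $\theta_0$. Hence $y_i=(\partial_iP_{\tilde\theta})\tilde\mu\to S_i(\theta_0)f_0$ in probability.

Set $\Psi_i(\theta)=\langle(1-P_\theta)y_i,X''\rangle$. Given $X'$, its noise part is a Gaussian process that is Lipschitz in quadratic mean. Uniformly on shrinking neighborhoods of $\theta_0$,
$$\Psi(\theta)=-(\tilde I+o_P(1))(\theta-\theta_0)+n^{-1/2}(\Delta+o_P(1)).$$
By Brouwer's theorem, with probability tending to 1, $\Psi$ has a zero at distance $o_P(1)$ from $\theta_0$. The zero $\hat\theta$ nearest to $\tilde\theta$ is then consistent. The expansion gives $\sqrt n(\hat\theta-\theta_0)=\tilde I^{-1}\Delta+o_P(1)$. □

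### 4.3 Proof of Proposition 1

Here $K_\theta f=(f,U_\theta f)$, $H_1=H^1$ and $G_1=H^1\times H^1$. For shifts we restrict to mean-zero functions and, as in [5], take $\theta$ uniform on an interval whose closure lies in $(-1/2,1/2)$. We have
$$K_\theta^+(y,z)=\tfrac12(y+U_\theta^{-1}z),\qquad\Gamma_i=\tfrac12U_\theta^{-1}\partial_iU_\theta,\qquad S_if=(-\Gamma_if,\ U_\theta\Gamma_if).$$
Put $\gamma_i=a^{-1}\partial_ia$, an element of the Lie algebra of the group. The solution of (2) is $f_s=U_{b_s}f$, where
$$\dot b_sb_s^{-1}=-\tfrac12\sum_i\dot c_i\gamma_i .$$
The group acts strongly continuously on each Sobolev space, and differentiably from $H^1$ to $L^2$. This gives (M), and the continuity of $f_\theta^*$ required in Lemma 2.

*Part (i).* The prior is stationary, hence parallel. The computation (13) gives (C) for $\alpha>1$. Curves of smallest period 1 are regular, so Theorem 2 applies.

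*Part (ii).* The positive statement is Lemma 2 with $m=r=1$. Regular points exist: if $f$ is smooth with exactly one zero, a warp fixing $f$ fixes that zero and preserves $f^2dt$, so it is the identity.

For the negative statement we first check (I). For $y=(-e,U_\theta e)$ with $e\in H^1$, one has $(\partial_iP_\theta)y=-K_\theta\Gamma_ie$. A function orthogonal to all $\Gamma_ie$ is invariant under the group. Invariance under rotations makes it constant, and invariance under the other warps makes it zero. So (I) holds. Also
$$K_\vartheta^*S_i(\theta)g=(U_\vartheta^{-1}U_\theta-1)\Gamma_i(\theta)g,$$
which gives $[g]\lesssim\|g\|_{H^2}$.

By the Maurer–Cartan equation, the transport has curvature $-\frac14[\gamma_i,\gamma_j]$. These elements span the Lie algebra. Hence, for any ball $U$, the transport vector fields and their brackets span every tangent space of $U\times PSL_2(\mathbb R)$.

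The Chow–Rashevskii theorem [16, Chapter 2] states that, under this condition, the distance defined by paths tangent to those fields is finite and continuous. So for any $\theta_0\in U$, all elements of a compact subset of the group are holonomies of loops in $U$ at $\theta_0$ of bounded length.

Let $b$ be the map $z\mapsto(z+\varrho_1)/(1+\varrho_1z)$ of the unit circle, where $\varrho_j=\tanh(j/2)$. Start from the constant function, and repeat $j$ times a loop whose holonomy is a conjugate of $b$ by a rotation. Up to the normalizing factor $1/\sqrt2$, this reaches every translate of
$$u(t)=\frac{\sqrt{1-\varrho_j^2}}{|1-\varrho_je^{2\pi\mathrm it}|} .$$
Since $1-\varrho_j\asymp e^{-j}$, we have $|u^{(l)}|\lesssim e^{lj}u$ for each $l$. Hence $\|u\|_{H^\sigma}\lesssim e^{\sigma j}$ for each $\sigma\ge0$. The same bound holds along the loop, because within one repetition the group element changes by a factor from a fixed compact set. As $\beta\ge1$, the cost is $O(je^{2\beta j})$.

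The average of $u\otimes u$ over all translates is a convolution operator, of norm at most $\|u\|_{L^1}^2\lesssim j^2e^{-j}$. It is a limit in norm of finite averages. Therefore
$$N(R)\ge R^{1/(2\beta)-o(1)} .$$
By Theorem 3, BvM on a nonmeagre subset of $\Theta\times H^\beta$ forces $D_n\ge n^{1/(4\beta)-o(1)}$. The eigenvalue assumption gives $D_n=O(n^{1/(2\alpha+1)})$. Hence $\alpha\le2\beta-1/2$. □
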